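# Convex Quadratic Programming in Õ(n³ log ρ) Operations, Given the Range ρ of an Optimal Solution

Claude

*Autonomous unpublished manuscript*

**Abstract** - Suppose that a convex quadratic program in standard form, with $n$ variables and real data, has an optimal solution whose positive components lie in a given interval $[\alpha,\beta]$. Let $\rho=\beta/\alpha$. We give a deterministic path following algorithm that finds an exact optimal solution in $\tilde O(n^3\log(n\rho))$ arithmetic operations. The bound does not otherwise depend on the data, and it needs neither nondegeneracy nor fast matrix multiplication. The algorithm follows a shifted central path and stores its Newton matrix as a function of the penalty parameter, so that lowering the parameter causes no rank-one updates. In particular, a solvable linear program with real costs and integral constraints $[A\ b]$, whose subdeterminants have a known bound $\Delta$, is solved in $\tilde O(n^3\log(n\Delta))$ operations.

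**Key Words** - Interior-point methods, Convex quadratic programming, Rank-one updates, Shifted barrier, Matrix pencils.

## 1. Introduction

Monteiro and Adler [1] solve the problem

$$(P)\qquad \min\ q(x)=c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad Ax=b,\ x\ge0$$

in $O(n^3L)$ arithmetic operations. Here $Q$ is positive semidefinite, $A$ is $m\times n$ of rank $m$, and $L$ measures the size of the integral data. The dominant cost is that of $O(nL)$ rank-one updates of an inverse matrix, a device due to Karmarkar [2].

These updates occur on every input. The stored values of a variable and its dual slack have a product close to the penalty parameter $\mu$, so every index must be refreshed each time $\mu$ falls by a fixed factor. Moreover, small multipliers or an ill-conditioned $Q$ can force $\mu$ to become very small even when the solution is a 0-1 vector.

We ask whether the work can be charged to the solution instead. If the positive components of an optimal solution are of comparable size, does (P) cost about as much as one Gaussian elimination, whatever the data? It does, up to logarithmic factors. We count the operations $+,-,\times,\div$ and comparisons on real numbers, and we assume $n\ge2$. The symbol $\tilde O$ hides powers of the logarithm of its argument.

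**Theorem 1.1:** *Let $A,b,c,Q$ be real. Suppose we are given $0<\alpha\le\beta$ such that (P) has an optimal solution with all components in $\{0\}\cup[\alpha,\beta]$. Put $\ell=\log(n\beta/\alpha)$. Then an optimal solution can be found deterministically in $O(n^3\ell\log^5(n\ell))$ operations.*

**Corollary 1.2:** *Let $A$ be integral, and let $\Delta\ge1$ be a given bound on the absolute values of its subdeterminants.*

*(a) Suppose that $Q=0$, that $b$ is integral, and that $\Delta$ also bounds the subdeterminants of $[A\ b]$. For every real $c$ for which (P) has an optimal solution, one can be found in $\tilde O(n^3\log(n\Delta))$ operations.*

*(b) For real $c$, solvability of $A^Ty\le c$ can be decided in $\tilde O(n^3\log(n\Delta))$ operations.*

*(c) Let $b,c,Q$ be real. If (P) has an optimal solution with positive components in $[1/\rho,\rho]$, where $\rho\ge2$ is unknown, then an optimal solution can be found in $\tilde O(n^3\log(n\Delta\rho))$ operations.*

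Later work has lowered the factor $n^3$ of [1] to about $n^\omega$, the cost of matrix multiplication [3, 4, 5]. In those bounds this factor still multiplies the number of digits of accuracy. The $O(n^3)$ bound of Wu and Braatz [6] likewise refers to a fixed accuracy.

For linear programming, Tardos [7] and Vavasis and Ye [8] removed the dependence on both $b$ and $c$. Dadush, Natura and Végh [9] obtain about $mn^{\omega}$ operations for feasibility and $mn^{\omega+1}$ for optimization, times the logarithm of a condition number of $A$. Methods based on straight line complexity [10, 11] spend at least a matrix multiplication on each segment of the central path. A cube with widely separated costs already has order $n$ such segments. For $m$ proportional to $n$, the best earlier cost-independent bounds known to us for (a) and (b) are thus of order $n^{\omega+1}$, or $n^4$ with classical multiplication. We obtain $n^3$ with classical multiplication.

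Chubanov [12] showed that linear programs having a 0-1 optimal solution are solvable in strongly polynomial time. Granot and Skorin-Kapov [13] extended Tardos's method to strictly convex quadratic programs, with a bound that depends on $A$ and $Q$. We know of no earlier bound for general convex quadratic programs in terms of $n$ and $\beta/\alpha$ alone.

The algorithm has three ingredients.

- We shift the barrier, as in [14], and permanently fix each variable that reaches zero. The minimum of the barrier function then rises by only $O(n\ell)$ during the entire run. Jiang [15] used one potential across all reductions of dimension in a cutting plane method.
- We take trust region steps, in the spirit of [16, 11]. Each completed step raises this minimum by a constant. The classical Rademacher-Menshov chaining argument then bounds the number of updates.
- The Newton matrix $Q+\mu B$ changes with $\mu$ even when the iterate stands still, so we maintain its inverse for all $\mu$ at once. The representation is related to the dynamic normal forms of Frandsen and Sankowski [17]. Symmetry lets us treat nongeneric matrices deterministically.

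Section 2 introduces the shifted path, and Section 3 states the algorithm. Section 4 bounds the iterations, the updates and their cost. Section 5 constructs the starting point and proves the results above. Section 6 contains remarks.

## 2. Theoretical Background

Let $e$ be the vector of ones. Until Section 5 we consider the normalized problem

$$(N)\qquad \min\ q(x)\quad\text{s.t.}\quad x\in\mathcal A,\ x\ge0,$$

where $\mathcal A$ is a given affine subspace of $\{x:e^Tx=n\}$. Its optimal value is denoted by $q^*$. For a given $\rho\ge1$, put

$$\ell=\log(n\rho),\qquad \theta=\frac1{2n\rho},\qquad \delta=10^{-4}.$$

For a point $x$ we write $s=x+\theta e$, and similarly $\hat s$, $s^*$, $s^k$ for $\hat x$, $x^*$, $x^k$. The shifted barrier is $\phi(x)=-\sum_i\log s_i$, defined for $s>0$.

**Assumption 2.1:**

(a) Problem (N) has an optimal solution $x^*$ whose positive components are at least $1/\rho$.

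(b) A feasible point $x^0$ with $\phi(x^0)\le\min_{\mathcal A}\phi+5\delta^2$ is given.

For $\mu>0$ and an index set $J$, define

$$\mathcal A_J=\{x\in\mathcal A:x_J=0\},\qquad F_\mu(x)=\frac{q(x)-q^*}{\mu}+\phi(x),\qquad \Phi(\mu,J)=\min_{\mathcal A_J}F_\mu .$$

The constant $q^*$ is used only in the analysis. We consider only sets $J$ for which $\mathcal A_J$ contains a feasible point. The domain of $F_\mu$ in $\mathcal A_J$ is then nonempty and bounded, so there is a unique minimizer $\hat x$. We call it the *center* for $(\mu,J)$.

Put $G_{\mu,J}(x)=F_\mu(x)-\Phi(\mu,J)$. A point $x$ is *close* for $(\mu,J)$ if

$$x\in\mathcal A_J,\qquad x\ge0,\qquad G_{\mu,J}(x)\le10\delta^2 .$$

**Proposition 2.2:** *If $x\in\mathcal A_J$ and $s>0$, then*

$$\sum_i\min\{1,\log^2(s_i/\hat s_i)\}\le3\,G_{\mu,J}(x).\tag{2.1}$$

*In particular, a close point satisfies $|\log(s_i/\hat s_i)|\le0.001$ for every $i$.*

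*Proof:* Put $r_i=s_i/\hat s_i$. Since $\nabla F_\mu(\hat x)^T(x-\hat x)=0$, we have

$$G_{\mu,J}(x)=\frac{(x-\hat x)^TQ(x-\hat x)}{2\mu}+\sum_i(r_i-1-\log r_i).$$

Now use $\exp(t)-1-t\ge\min\{1,t^2\}/3$. ∎

The next result shows that a variable which reaches zero may be left there.

**Proposition 2.3:** *Let $x$ be close for $(\mu,J)$, and suppose that $x^*\in\mathcal A_J$. Then:*

*(a) $x_i=0$ implies $x_i^*=0$;*

*(b) $-1\le\Phi(\mu,J)\le n\log(2n\rho)$.*

*Proof:* Optimality of $\hat x$, convexity of $q$ and the inequality $q^*\le q(x)$ give

$$\sum_j\Big(\frac{s_j^*}{\hat s_j}-1\Big)=\frac{\nabla q(\hat x)^T(x^*-\hat x)}\mu\le\frac{q(x)-q(\hat x)}\mu=G_{\mu,J}(x)+\sum_j\log\frac{s_j}{\hat s_j}\le\frac n2 .$$

Hence $s_i^*\le1.5\,n\hat s_i$. If $x_i=0$, then $\hat s_i\le1.002\,\theta$. Therefore $x_i^*<2n\theta=1/\rho$, which proves (a).

For (b), we have $\Phi(\mu,J)\le F_\mu(x^*)=\phi(x^*)\le n\log(1/\theta)$. On the other side, $F_\mu(x)\ge\phi(x)\ge-n\log(1+\theta)\ge-1/2$. ∎

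The bounds in (b) do not involve $\mu$. This is what removes the accuracy from the complexity.

## 3. The Algorithm

The algorithm keeps an approximation $\bar s$ of $s$ and a symmetric matrix $B$ such that

$$D\preceq B\preceq1.01\,D,\qquad D=\operatorname{diag}(\bar s_i^{-2}).\tag{3.1}$$

The small difference $B-D$ is specified in Section 4.2.

Let $V$ be the linear subspace parallel to $\mathcal A_J$. For $\nu>0$, let $R(\nu)g$ be the unique $h\in V$ with $(Q+\nu B)h-g\perp V$. Define

$$\|h\|_B^2=h^TBh,\qquad \|h\|_\nu^2=h^T(Q/\nu+B)h,$$

$$T_\nu(x)=x-R(\nu)\big(\nabla q(x)-\nu s^{-1}\big),$$

where $s^{-1}$ is taken componentwise. Thus $T_\nu$ is an approximate Newton step for $F_\nu$. We write $T_\nu^5$ for five such steps.

To *move toward* a point $x^+\in\mathcal A_J$ means the following. If $x^+\ge0$, replace $x$ by $x^+$. Otherwise the move is *blocked*. In that case replace $x$ by the last nonnegative point of the segment from $x$ to $x^+$. Then add to $J$ one index $i$ for which the new $x_i$ is zero and $x_i^+<0$. Each blocked move lowers the dimension of $V$ by one.

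**Algorithm 3.1:**

**Step 0)** Set $x:=x^0$, $J:=\emptyset$, $\bar s:=s$ and $\mu:=n(1+\|\nabla q(x)\|_\infty)/\delta^2$.

**Step 1)** Move toward $T_\mu^5(x)$. If the move is blocked, go to Step 4.

**Step 2)** Put $g=\nabla q(x)$ and $f(\nu)=\|R(\nu)g\|_\mu$. If $f(0+)>2\delta$, go to Step 3. Otherwise move toward $x-\lim_{\nu\downarrow0}R(\nu)g$. If this move is blocked, go to Step 4. If not, stop and return $x$.

**Step 3)** Find $\nu\in(0,\mu)$ with

$$\delta/4\le(1-\nu/\mu)f(\nu)\le2\delta.\tag{3.2}$$

Move toward $T_\nu^5(x)$. If the move is not blocked, set $\mu:=\nu$.

**Step 4)** For every $i$ with $s_i/\bar s_i\notin[0.99,1.01]$, *refresh* $i$: set $\bar s_i:=s_i$ and update $B$. Go to Step 1.

Lemma 4.6 below shows how to satisfy (3.2).

## 4. Convergence Results

Let $\mathcal C$ be the convex set of points $x\in\mathcal A_J$ with $0.97\le s_i/\bar s_i\le1.03$ for all $i$. By (3.1), a displacement $h$ changes each ratio $s_i/\bar s_i$ by at most $\|h\|_B$. We also use the relations

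$$\|\nu R(\nu)w\|_\nu^2=w^T\nu R(\nu)w,\qquad \nu R(\nu)\preceq\mu R(\mu)\preceq B^{-1}\quad(\nu\le\mu).\tag{4.1}$$

They hold because $\nu R(\nu)$ is the inverse on $V$ of the form $Q/\nu+B$.

**Lemma 4.1:** *For $x,x'\in\mathcal C$ and $\nu>0$,*

$$\|T_\nu(x)-T_\nu(x')\|_\nu\le0.1\,\|x-x'\|_B.\tag{4.2}$$

*If the center $\hat x$ for $(\nu,J)$ lies in $\mathcal C$, then*

$$0.45\,\|x-\hat x\|_\nu^2\le G_{\nu,J}(x)\le0.55\,\|x-\hat x\|_\nu^2.\tag{4.3}$$

*Proof:* Let $W=\operatorname{diag}(1/(s_is_i'))$. By (3.1), $0.9B\preceq W\preceq1.1B$. Subtraction gives

$$T_\nu(x)-T_\nu(x')=\nu R(\nu)(B-W)(x-x'),$$

and (4.2) follows from (4.1). On $\mathcal C$, the Hessian of $F_\nu$ lies between $0.9$ and $1.1$ times $Q/\nu+B$. This gives (4.3). ∎

The following theorem describes one iteration.

**Theorem 4.2:** *Whenever Step 1 is entered, $x$ is close for $(\mu,J)$ and $x^*\in\mathcal A_J$. Moreover:*

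*(a) $\Phi(\mu,J)$ never decreases;*

*(b) an unblocked move in Step 3 increases $\Phi$ by at least $\delta^2/100$;*

*(c) a point returned in Step 2 minimizes $q$ on all of $\mathcal A_J$, solves (N), and satisfies $G_{\mu,J}\le5\delta^2$.*

*Proof:* Any two points in the domain of $\phi$ in $\mathcal A$ are at $1$-norm distance at most $2n(1+\theta)\le4n$. By convexity and the choice of $\mu$ in Step 0, $(q(x^0)-q(x'))/\mu\le4\delta^2$ for every such point $x'$. With Assumption 2.1(b), this shows that $x^0$ is close.

Suppose now that the first assertion holds at the start of an iteration. Let $\hat x$ be the center for $(\mu,J)$, and write $G=G_{\mu,J}$. By Proposition 2.2 and Step 4, $\hat s_i/\bar s_i\in[0.98,1.02]$. Hence $\mathcal C$ contains every point of $\mathcal A_J$ within $\|\cdot\|_\mu$-distance $10\delta$ of $\hat x$. All points below remain in this ball, by induction on the steps.

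*Step 1.* By (4.3), $\|x-\hat x\|_\mu\le5\delta$. Since $T_\mu(\hat x)=\hat x$, inequality (4.2) puts the target within $5\cdot10^{-5}\delta\le\delta^2$ of $\hat x$. Thus Step 2 is entered only with $\|x-\hat x\|_\mu\le\delta^2$.

*Step 2.* If $f(0+)\le2\delta$, then $h=\lim_{\nu\downarrow0}R(\nu)g$ exists, being the limit of a bounded rational function. The target $x^+=x-h$ is within $3\delta$ of $\hat x$, so $G(x^+)\le5\delta^2$. Passing to the limit in the definition of $R$ gives $\nabla q(x^+)=g-Qh\perp V$. Thus $x^+$ minimizes $q$ on $\mathcal A_J$, which contains $x^*$. This proves (c).

*Step 3.* Put $w=\nabla F_\mu(x)=g/\mu-s^{-1}$. Then

$$T_\nu(x)-x=-(1-\nu/\mu)R(\nu)g-\nu R(\nu)w .$$

By (4.1) and (4.2),

$$\|\nu R(\nu)w\|_\mu\le\|\nu R(\nu)w\|_\nu\le\|\mu R(\mu)w\|_\mu=\|T_\mu(x)-x\|_\mu\le1.1\,\delta^2 .$$

By (3.2), the length $t=\|T_\nu(x)-x\|_\mu$ therefore lies in $[0.24\,\delta,\ 2.01\,\delta]$.

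If $T_\nu$ is iterated, then (4.2) shows that step number $k+1$ has $\|\cdot\|_\nu$-length at most $10^{-k}t$ for $k\ge1$. The iterates converge to a fixed point, which is the center $\hat x'$ for $(\nu,J)$. The target $x^+=T_\nu^5(x)$ satisfies

$$0.2\,\delta\le\|x^+-\hat x\|_\mu\le3\delta,\qquad \|x^+-\hat x'\|_\nu\le\delta^2 .$$

By (4.3),

$$0.018\,\delta^2\le G(x^+)\le5\delta^2,\qquad G_{\nu,J}(x^+)\le\delta^4 .$$

If the move is not blocked, then $x^+$ is feasible, and hence close for $(\nu,J)$. Feasibility also gives $q(x^+)\ge q^*$, so

$$\Phi(\nu,J)\ge F_\nu(x^+)-\delta^4\ge F_\mu(x^+)-\delta^4\ge\Phi(\mu,J)+\delta^2/100 .$$

This proves (b).

*Blocked moves.* In each of the three steps, both ends of the segment satisfy $G\le10\delta^2$. By convexity, the point where the move stops is close for $(\mu,J)$. By Proposition 2.3(a), $x^*$ vanishes at the added index. Enlarging $J$ cannot decrease $\Phi$, so the point remains close. This proves (a) and completes the induction. ∎

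**Corollary 4.3:** *Under Assumption 2.1, Algorithm 3.1 returns an optimal solution of (N) after $O(n\ell)$ iterations.*

*Proof:* At most $n$ moves are blocked. Every other iteration but the last raises $\Phi$ by at least $\delta^2/100$. Apply Proposition 2.3(b). ∎

### 4.1. The Number of Updates

Each iteration moves a bounded Euclidean distance in the coordinates $\log s_i$. The usual argument would therefore allow order $\sqrt n$ refreshes per iteration. We obtain a smaller bound by comparing distant iterates as well as consecutive ones.

**Proposition 4.4:** *The total number of refreshes is $O(n\ell\log^2(n\ell))$.*

*Proof:* Let $x^k,\mu_k,J_k,\Phi_k$ be the values after $k$ iterations, and put $\eta=10\delta^2$. For $k\le l$, the point $x^l$ is feasible and lies in $\mathcal A_{J_k}$. Hence

$$F_{\mu_k}(x^l)\le F_{\mu_l}(x^l)\le\Phi_l+\eta .$$

Apply (2.1) to both $x^k$ and $x^l$, with the center for $(\mu_k,J_k)$. This gives

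$$\sum_i\min\{1,\log^2(s_i^l/s_i^k)\}\le6(\Phi_l-\Phi_k+2\eta).\tag{4.4}$$

Give iterate $k$ the *level* $\lfloor(\Phi_k-\Phi_0)/\eta\rfloor$. The levels are nondecreasing and lie in $[0,2^H)$ for an integer $H\ge1$ with $2^H=O(n\ell)$. If two levels lie in a dyadic interval of length $2^h$, the right side of (4.4) is at most $18\eta2^h$.

Form the tree of those dyadic subintervals of $[0,2^H)$, of length at least one, that contain the level of an iterate. Represent each by its first iterate. If an edge joins intervals represented by $k$ and $l$, define its $i$-weight to be $\min\{1,\log^2(s_i^l/s_i^k)\}$. At most $2\cdot2^{H-h}$ edges have a parent of length $2^h$. The sum of all weights, over all edges and all $i$, is therefore at most $36\eta H2^H$.

Fix $i$. Consider a refresh of $i$ at time $l$, and let $k$ be the time of the preceding refresh, or $0$ if there was none. Then $|\log(s_i^l/s_i^k)|>0.0099$. Replacing an iterate by the representative of its leaf changes $\log s_i$ by at most $\sqrt{18\eta}<0.0014$. So $\log s_i$ changes by more than $0.007$ along the tree path between the two leaves. This path has at most $2H$ edges. By the Cauchy-Schwarz inequality, its $i$-weight is at least $0.007^2/(2H)$.

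Since the levels are nondecreasing, the iterates enter and leave each dyadic interval at most once. Each edge therefore lies on at most two of the paths for a given $i$. Summing over $i$, the number of refreshes is $O(H^22^H)$. ∎

### 4.2. Maintaining the Inverse for All Values of the Parameter

We use the following standard fact [18]. For polynomials of degree $O(n)$, a product, a division with remainder, an extended gcd, or an evaluation at $O(n)$ points takes $O(n\log^3n)$ operations.

**Proposition 4.5:** *Let $Q\succeq0$, $B\succ0$, and let $V$ be a subspace. After $O(n^3\log^3n)$ operations of preparation, each of the following takes $O(n^2\log^3n)$ operations:*

*(i) given $g$, compute $R(\nu)g$ as a vector of rational functions of $\nu$;*

*(ii) add $(f_0+f_1\nu)aa^T$ to $Q+\nu B$, provided $Q\succeq0$ and $B\succ0$ are preserved;*

*(iii) replace $V$ by $V\cap a^\perp$, where $a\not\perp V$.*

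*The preparation and each change (ii) or (iii) also add to $B$ a positive semidefinite matrix. Its norm can be kept below any prescribed positive number.*

*Proof:* Choose a $B$-orthonormal basis $v_k$ of $V$ with $(Q-\lambda_kB)v_k\perp V$ and $\lambda_k\ge0$. This basis is used only in the proof. We have

$$R(\nu)=\sum_k\frac{v_kv_k^T}{\nu+\lambda_k}.\tag{4.5}$$

Let $\chi(\nu)=\prod_{\lambda_k>0}(\nu+\lambda_k)$. A *mode* is a nonzero $v\in V$ with $(Q-\lambda B)v\perp V$ for some $\lambda>0$. A *witness* is a vector $r$ that is orthogonal to no mode. If a witness exists, the positive eigenvalues are simple.

*The representation.* We store $Q$, $B$, $R(1)$, $\chi$, a witness $r$, and

$$p=\nu\chi(\nu)R(\nu)r\bmod\chi,\qquad \pi=(\nu\,r^Tp)^{-1}\bmod\chi .$$

At a root $-\lambda_k$ of $\chi$, the polynomial vector $p$ equals $-\lambda_k\chi'(-\lambda_k)(v_k^Tr)v_k$. Hence $\pi$ exists, and $\pi pp^T$ equals $\chi'(-\lambda_k)v_kv_k^T$ at that root. It follows that

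$$K(\nu)=(\pi pp^T\bmod\chi)/\chi$$

is the part of (4.5) with $\lambda_k>0$. Therefore

$$R(\nu)g=K(\nu)g+\big(R(1)g-K(1)g\big)/\nu .$$

To compute $K(\nu)g$, form the scalar polynomial $\pi\,p^Tg$ and multiply each entry of $p$ by it modulo $\chi$. This proves (i).

*The effect of a change.* Put $w=R(\nu)a$. In case (ii), with $\varphi=f_0+f_1\nu$, the new inverse is

$$R-\frac{\varphi\,ww^T}{1+\varphi\,a^Tw},$$

and the determinant of the pencil on $V$ is multiplied by $1+\varphi\,a^Tw$. In case (iii), the new inverse is $R-ww^T/(a^Tw)$, and the determinant is multiplied by a constant times $a^Tw$. These formulas give the new $R(1)$. They also give the new $\chi$, after removal of a constant and a power of $\nu$. Finally, they let us apply the new $R(\nu)$ to any vector by means of the old representation. It remains to find a new witness.

*Two vectors suffice.* We first find $g$ such that no new mode is orthogonal to both $r$ and $g$. In case (ii) take $g=a$, since a new mode orthogonal to $a$ is an old mode.

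In case (iii) take $g=Bw_1$, where $w_1=R(1)a$ is computed before the change. A new mode $v$ satisfies $a^Tv=0$ and $(Q-\lambda B)v-\kappa a\perp V$ for some scalar $\kappa$, with $V$ the old subspace. Thus

$$v^T(Q+B)w_1=0,\qquad w_1^T(Q-\lambda B)v=\kappa\,a^Tw_1 .$$

Subtraction gives $-(1+\lambda)g^Tv=\kappa\,a^Tw_1$, where $a^Tw_1>0$. If $g^Tv=0$, then $\kappa=0$. In that case $v$ is an old mode, and so $r^Tv\ne0$.

*Restoring a witness.* Let $Q,B,V$ now denote the data after the change. Replace $B$ by $B+\tau gg^T$ with $\tau\ge0$. A mode orthogonal to $g$ is also a mode for $\tau=0$. Hence, for every $\tau$, no mode is orthogonal to both $r$ and $g$.

Suppose that $\lambda>0$ is a multiple eigenvalue for some $\tau$. Its eigenspace contains a mode orthogonal to $g$, so $\lambda$ is one of the at most $n$ eigenvalues for $\tau=0$. The eigenspace also contains a mode $v$ orthogonal to $r$, and then $g^Tv\ne0$. If the same $\lambda$ is multiple for $\tau'$, with corresponding mode $v'$, symmetry gives

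$$\lambda(\tau-\tau')(g^Tv)(g^Tv')=0,$$

so $\tau=\tau'$. At most $n$ values of $\tau$ therefore produce a multiple positive eigenvalue.

Try $n+1$ distinct values of $\tau$, as small as required. For each, obtain $\chi$ from the factor $1+\tau\nu\,g^TR(\nu)g$, and test whether it is squarefree. Each trial takes one gcd, and one trial succeeds.

There are now at most $n$ modes up to scaling. Each is orthogonal to $r+\sigma g$ for at most one $\sigma$. Hence $r'=r+\sigma g$ is a witness for some $\sigma\in\{0,\dots,n\}$. It is a witness exactly when $\nu\chi\,r'^TRr'$ is prime to $\chi$. Once $r^TRr$, $r^TRg$ and $g^TRg$ are known, each trial again takes one gcd. We then recompute $p$ and $\pi$. The whole change uses $O(n)$ polynomial operations of degree $O(n)$.

*Preparation.* Begin with $Q=0$, for which $\chi=1$ and there are no modes, and compute $R(1)$ by elimination. An $LDL^T$ factorization writes $Q$ as a sum of at most $n$ positive semidefinite matrices of rank one. Add them by (ii). ∎

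In Algorithm 3.1 we start with $B=D$. A refresh is a change (ii) that adds to $B$ the change in $D$. Fixing a variable is a change (iii). We keep the sum of the norms of the extra terms below $1/(400n^2)$, by halving the allowance each time. Since $\bar s_i\le2n$, relation (3.1) always holds.

Step 2 requires only the expansion of $R(\nu)g$ at $\nu=0$. In Step 3 the ratio $\mu/\nu$ can be arbitrarily large, so plain bisection does not suffice.

**Lemma 4.6:** *In Step 3, a number $\nu$ satisfying (3.2) exists and can be found in $O(n^2\log^3n)$ operations.*

*Proof:* Let $\lambda_0=0$, and let $\lambda_1<\dots<\lambda_d$ be the positive eigenvalues. By (4.5),

$$R(\nu)g=\sum_{j=0}^d\frac{u_j}{\nu+\lambda_j},\qquad \|u_j\|_\mu^2=(1+\lambda_j/\mu)\|u_j\|_B^2,$$

where the $u_j$ are orthogonal for both norms. So $f$ is decreasing and $\nu f(\nu)$ is nondecreasing. The same holds with $\|\cdot\|_B$ in place of $\|\cdot\|_\mu$.

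Suppose first that $f(\mu/2)\ge\delta$. Take the least integer $j\ge1$ with $2^{-j}f(\mu/2)\le\delta$, and set $\nu=(1-2^{-j})\mu$. Then $2^{-j}f(\mu/2)\ge\delta/2$ and $f(\mu/2)/2\le f(\nu)\le f(\mu/2)$, so (3.2) holds. With $w$ as in Theorem 4.2, relation (4.1) gives

$$f(\mu)=\|\mu R(\mu)(w+s^{-1})\|_\mu\le2\sqrt n .$$

Hence $j=O(\log n)$.

Otherwise there are $\nu_1<\nu_2<\mu/2$ with $f(\nu_1)=2\delta$ and $f(\nu_2)=\delta$. We have $\nu_2\ge2\nu_1$, and every $\nu\in[\nu_1,\nu_2]$ satisfies (3.2). We construct $O(n)$ candidates, one of which is within a factor $10n^2$ of this interval.

Write $\chi=\sum_k\chi_k\nu^k$. Put $t_0=0$ and $t_k=\chi_{k-1}/\chi_k$ for $1\le k\le d$. We claim that

$$\lambda_k/n\le t_k\le n\lambda_k.\tag{4.6}$$

Indeed, $t_k=E_{j+1}/E_j$, where $j=d-k$ and $E_j$ is the $j$-th elementary symmetric function of $\lambda_1,\dots,\lambda_d$. Every set of $j+1$ eigenvalues contains one that is at most $\lambda_k$, so $E_{j+1}\le n\lambda_kE_j$. Every set of $j$ eigenvalues omits one that is at least $\lambda_k$, so $\lambda_kE_j\le nE_{j+1}$.

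The function $a(\nu)=\nu R(\nu)g$ is regular at $0$. The candidates are the positive numbers among

$$t_k\quad\text{and}\quad \max_i|a_i(t_k)|/(\delta\bar s_i),\qquad 0\le k\le d .$$

They are computed by multipoint evaluation.

If some $\lambda_k$ lies in $[\nu_1,10\nu_2]$, then $t_k$ is a suitable candidate. If none does, let $k\ge0$ be the largest index with $\lambda_k<\nu_1$. The terms $j>k$ contribute at most $1.21f(\nu_2)^2=1.21\delta^2$ to $f(\nu_1)^2=4\delta^2$. Since $\lambda_j\le\mu/2$ for $j\le k$, it follows that $\sum_{j\le k}\|u_j\|_B^2\ge\delta^2\nu_1^2$. Hence

$$\delta\nu_1/2\le\|a(\lambda_k)\|_B\le\|a(\nu_1)\|_B\le2\delta\nu_1 .$$

By (4.6), replacing $\lambda_k$ by $t_k$ changes this norm by a factor at most $n$. By (3.1), passing to the scaled maximum norm loses at most $2\sqrt n$. The second candidate for $k$ is therefore within a factor $10n^2$ of $\nu_1$.

Multiply every candidate by all powers of two between $1/(20n^2)$ and $20n^2$. Since $\nu_2\ge2\nu_1$, one of the resulting $O(n\log n)$ numbers lies in $[\nu_1,\nu_2]$. Sort them and find it by binary search. This takes $O(\log n)$ evaluations of $f^2$, at $O(n^2)$ operations each. ∎

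**Corollary 4.7:** *Under Assumption 2.1, Algorithm 3.1 solves (N) in $O(n^3\ell\log^5(n\ell))$ operations.*

*Proof:* There are $O(n\ell)$ iterations, at most $n$ fixed variables, and $O(n\ell\log^2(n\ell))$ refreshes. Each costs $O(n^2\log^3n)$ by Proposition 4.5 and Lemma 4.6. ∎

## 5. Initialization of the Algorithm

We use the artificial variable and bounding constraint of [1, Section 5]. Their large penalty cost would depend on the data, so we run two phases instead.

*Proof of Theorem 1.1:* Let $x^*$ be the promised solution, and put $\rho=\beta/\alpha$. Let $\mathcal A$ be the set of $(u,u',u'')\in\mathbb R^n\times\mathbb R\times\mathbb R$ with

$$\beta Au+(b-\beta Ae)u'=b,\qquad e^Tu+u'+u''=n+2 .$$

The vector of ones lies in $\mathcal A$. It minimizes the shifted barrier there, by the inequality of arithmetic and geometric means. The point

$$U^*=\big(x^*/\beta,\ 0,\ n+2-e^Tx^*/\beta\big)$$

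is nonnegative and lies in $\mathcal A$. Its positive components are at least $1/\rho$.

In the first phase we minimize $u'$. The point $U^*$ is optimal, so Assumption 2.1 holds in dimension $n+2$. By Theorem 4.2, Algorithm 3.1 returns a set $J$ with $U^*\in\mathcal A_J$ and a point $U\ge0$ that minimizes $u'$ on all of $\mathcal A_J$.

A linear function with a minimum on an affine space is constant there. Thus $u'=0$ throughout $\mathcal A_J$, and $F_\mu=\phi$ on this space. Theorem 4.2(c) now gives

$$\phi(U)\le\min_{\mathcal A_J}\phi+5\delta^2 .$$

In the second phase we minimize $q(\beta u)$ over the nonnegative points of $\mathcal A_J$, starting from $U$. Each such point gives a feasible solution $\beta u$ of (P). Hence $U^*$ is optimal, and Assumption 2.1 holds again. The output gives an optimal solution of (P). Corollary 4.7 bounds the cost of both phases. ∎

*Proof of Corollary 1.2:* (a) There is a basic optimal solution. By Cramer's rule, its positive components lie in $[1/\Delta,\Delta]$.

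(b) By Farkas's lemma, the system is solvable exactly when

$$\min\{c^Tx:\ Ax=0,\ e^Tx+x_0=1,\ x\ge0,\ x_0\ge0\}=0 .$$

The positive components of a basic feasible solution of this problem lie in $[1/((m+1)\Delta),1]$. Apply Theorem 1.1.

(c) For $\rho'=2,4,16,256,\dots$, run the algorithm with $\alpha=1/\rho'$ and $\beta=\rho'$. Abandon a run if a step fails or if it exceeds the bound of Theorem 1.1.

Suppose that a run returns a feasible point $x$. It is optimal exactly when some $y$ satisfies $A^Ty\le\nabla q(x)$, with equality on the support of $x$. This is a system of at most $2n$ inequalities, and $\Delta$ bounds the subdeterminants of its matrix. So part (b) decides whether $x$ is optimal. A run succeeds at the latest when $\rho'$ first reaches $\rho$, and at that time $\rho'\le\rho^2$. Summing the costs gives the bound. ∎

## 6. Remarks

(1) For integral data, a solvable problem has an optimal solution with positive components between $2^{-O(L)}$ and $2^{O(L)}$; see Lemma 5.1 of [1]. Theorem 1.1 thus recovers the bound $O(n^3L)$ in the worst case, up to logarithmic factors. The methods of [3, 4, 5] remain faster when few digits of accuracy suffice.

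(2) As in [1], we count arithmetic operations. We prove no bound on the lengths of intermediate numbers, and we make no claim of numerical stability.

(3) The algorithm returns a primal solution only. In particular, Corollary 1.2(b) decides solvability without producing $y$. The linear programming algorithms of [7, 8, 9] do more in two respects: they give dual solutions, and their bounds are independent of $b$ as well as $c$.

(4) When $Q=0$ we have $R(\nu)=R(1)/\nu$, and ordinary rank-one updates can replace Proposition 4.5. For general $Q$, that proposition is what allows $\mu$ to pass through all the scales in the spectrum of $Q$ without a new factorization.
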